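\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Fine structure of moments and cumulants of the KMK transform\\ of the Poissonized Jack--Plancherel measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Kerov--Markov--Krein transform $\mu_\lambda$ of a Poissonized Jack--Plancherel random partition, for an arbitrary Jack parameter. We prove that each term in the formal large $n$ expansion of the moment generating function of $\mu_\lambda$, and of its joint cumulants, is a finite sum of explicit rational expressions in the Catalan generating function. The sum runs over reduced branched coverings of the sphere with marked points, and we determine exactly which degrees occur. For the mean in the Plancherel case this corrects a theorem of Waters, shows that the corrected coefficients are positive integers, and proves his conjecture that they count branched coverings. The finite positive formula extends to Jack--Thoma measures, with a suitable replacement for the Catalan function.
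\end{abstract}

\section{Introduction}
The Plancherel measure on partitions is a discrete counterpart of the Gaussian Unitary Ensemble (GUE), and its Jack deformation with parameter $\alpha=2/\beta$ plays the same role for the Gaussian $\beta$ ensemble. For $n,\alpha>0$ the Poissonized Jack--Plancherel measure is
\begin{equation}\label{JP}
P_{n,\alpha}(\lambda)=e^{-n}\prod_{\square\in\lambda}\frac{\alpha n}{(\alpha\,\mathrm{arm}(\square)+\mathrm{leg}(\square)+1)(\alpha\,\mathrm{arm}(\square)+\mathrm{leg}(\square)+\alpha)}.
\end{equation}
The case $\alpha=1$ is the Poissonized Plancherel measure. Put
\[
\epsilon_1=\sqrt{\alpha/n},\qquad \epsilon_2=-1/\sqrt{\alpha n},\qquad \gamma=\epsilon_1+\epsilon_2,
\]
and give the box in row $i$ and column $j$ the coordinate $s_\square=(j-1)\epsilon_1+(i-1)\epsilon_2$. The Kerov--Markov--Krein (KMK) transform of $\lambda$, also called its transition measure \cite{Kerov}, is the probability measure defined by
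\[
\int\frac{\dd\mu_\lambda(s)}{z-s}=\frac{\prod_{\square\text{ removable}}(z-s_\square-\gamma)}{\prod_{\square\text{ addable}}(z-s_\square)}.
\]

Let $M_\ell=\int s^\ell\dd\mu_\lambda(s)$ and $M(x)=\sum_{\ell\ge0}M_\ell x^\ell$. Moll \cite{Moll1,Moll2} showed that joint cumulants of the $M_\ell$ are polynomials in $n^{-1}$ and $\gamma$, and that
\begin{equation}\label{expansion}
\kappa_r\big(M(x_1),\dots,M(x_r)\big)=\sum_{g,m\ge0}n^{1-r-g}\,\gamma^m\,\Phi_{g,m}(x_1,\dots,x_r).
\end{equation}
Here $\kappa_1$ is the mean, $\kappa_2$ is the covariance, and so on. All generating functions in this paper are formal power series. When $\alpha=1$ only the terms with $m=0$ are present. The leading term of the mean is the Catalan generating function $\Phi_{0,0}(x)=c$, and we use the notation
\[
c=c(x^2)=\frac{1-\sqrt{1-4x^2}}{2x^2},\qquad u=xc,\qquad t=\frac{c-1}{2-c}.
\]
Note that $u^2=c-1$ and $1+t=1/(2-c)$.

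Motivated by a formula of Harer and Zagier for the GUE, Waters \cite[Theorem 1]{Waters} stated that for $g\ge1$ there are rational numbers $\theta_g(k)$ with
\begin{equation}\label{waters}
\Phi_{g,0}(x)=\frac{c}{(2-c)^g}\sum_{k=g+1}^{3g-1}\theta_g(k)\,t^k .
\end{equation}
He conjectured that $\Phi_{g,0}$ enumerates a family of branched coverings of the sphere, of which the $\theta_g(k)$ count a subfamily \cite[Conjecture 2]{Waters}. The shape of (\ref{waters}) is correct, but the upper limit is not, even for $g=1$. As we explain in section \ref{sec:NS}, the calculation in \cite{Waters} uses a truncation of the relevant operator. Our main theorem gives the exact range, proves the conjecture for the corrected coefficients, and holds for every Jack parameter.

\begin{theorem}\label{thm:main}
For the measure (\ref{JP}) and all $g,m\ge0$ with $(g,m)\ne(0,0)$,
\[
\Phi_{g,m}(x)=\frac{c}{(xc)^m(2-c)^g}\sum_{k=g+m+1}^{5g+3m-1}\theta_{g,m}(k)\left(\frac{c-1}{2-c}\right)^k,
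\]
and every $\theta_{g,m}(k)$ in this range is a strictly positive integer. The series $\Phi_{g,m}$ enumerates connected Jucys--Murphy coverings of the sphere with genus $g$, one special sheet and $m$ marks. The coefficient $\theta_{g,m}(k)$ is the number of these coverings that are reduced and have $2(k-m)$ branch points.
\end{theorem}

The coverings are defined in section \ref{sec:words}, and the reduced ones in section \ref{sec:chords}. The first coefficients are as follows.
\[
\begin{array}{c|cccccccc}
(g,m)\ \backslash\ k&2&3&4&5&6&7&8&9\\ \hline
(0,1)&1\\
(1,0)&1&2&1\\
(0,2)&&1&6&5\\
(2,0)&&1&30&190&504&658&420&105
\end{array}
\]
Theorem \ref{thm:main} is the case $r=1$ of a formula for all cumulants. Write $c_i=c(x_i^2)$ and $u_i=x_ic_i$. Let $\mathcal R_{r,g,m}$ be the set of reduced connected Jucys--Murphy coverings with $r$ special sheets, genus $g$ and $m$ marks.

\begin{theorem}\label{thm:cum}
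Let $(r,g,m)\neq(1,0,0)$. The set $\mathcal R_{r,g,m}$ is finite, and for the measure (\ref{JP})
\begin{equation}\label{cumformula}
\Phi_{g,m}(x_1,\dots,x_r)=c_1\cdots c_r\sum_{w\in\mathcal R_{r,g,m}}\ \prod_{i}u_i^{\ell_i(w)}\prod_{i\le j}\frac1{(1-u_iu_j)^{\nu_{ij}(w)}} .
\end{equation}
The exponents are nonnegative integers defined in sections \ref{sec:words} and \ref{sec:chords}. For a covering of degree $r+d$ they satisfy $\sum\ell_i=d+\sum\nu_{ij}=2d+m+2(g+r-1)$. The values of $d$ that occur are exactly $1,2,\dots,4g+2m+3r-4$.
\end{theorem}

For $\alpha=1$ the coefficients of the mean have a closed form. Let $A_{g,i}=[z^{2g}]\big(\frac{2\cosh z-2}{z^2}-1\big)^i$.

\begin{theorem}\label{thm:closed}
For $g\ge1$ we have $\theta_{g,0}(k)=\sum_{j=g+1}^{3g-1}\binom{j+1-g}{k-j}\rho_g(j)$, where
\[
\rho_g(j)=\frac{(2j)!}{j!}\sum_{\substack{1\le i\le g,\ 0\le l\le g-1\\ 2g-1+i-l=j}}\frac{l!}{i!}\binom{g-1}{l}\binom{g+i}{l}A_{g,i}.
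\]
In particular $\theta_{g,0}(5g-1)=\dfrac{2\,(6g-3)!}{12^g\,g!\,(3g-2)!}$.
\end{theorem}

Our method also applies to the Jack--Thoma measures of \cite{CDM}, recalled in section \ref{sec:NS}. These depend on a sequence $v=(v_1,v_2,\dots)$, and (\ref{JP}) is the case $v=(1,0,0,\dots)$. With $h_j$ the complete symmetric polynomials, put $R_p(y_1,\dots,y_N)=\sum_{j\ge0}v_{p+j}h_j(y_1,\dots,y_N)$.

\begin{theorem}\label{thm:thoma}
For a Jack--Thoma measure, define $c_i$ and $u_i$ instead by $u_i=x_ic_i$ and $c_i=1+\sum_{k\ge1}v_ku_i^{k+1}$. Then (\ref{expansion}) holds with each $\Phi_{g,m}/(c_1\cdots c_r)$ a polynomial in the series
\[
u_i,\qquad R_p(u_{i_1},\dots,u_{i_N}),\qquad \frac1{1-u_iu_jR_1(u_i,u_j)} .
\]
This polynomial has nonnegative integer coefficients and depends only on $(r,g,m)$.
\end{theorem}

\section{The GUE formula and earlier work}\label{sec:earlier}
The moments of the GUE count maps with one face. Harer and Zagier \cite{HZ} showed that the genus $g\geq 1$ part of their generating function is
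\begin{equation}\label{GUE}
\frac{c}{(2-c)^2}\sum_{k=2g}^{6g-3}\omega_g(k)\,t^k,
\end{equation}
where $\omega_g(k)$ counts rooted one-face maps with $k$ edges and all valences at least three. One obtains (\ref{GUE}) by removing trees from a map and then erasing vertices of valence two; see also \cite{CMS}. We borrow this idea, but we prune one tree for each sheet of a covering. By theorem \ref{thm:main}, $\Phi_{g,0}$ has a pole of order exactly $6g-1$ at $c=2$, as does (\ref{GUE}). The leading coefficients also agree, since the last number in theorem \ref{thm:closed} is the number $\omega_g(6g-3)$ of trivalent maps \cite{WL}.

For $\alpha=1$, Biane \cite{Biane} expressed the moments of $\mu_\lambda$ through Jucys--Murphy elements. Okounkov \cite{Ok} introduced Jucys--Murphy coverings and compared them asymptotically with maps, so the agreement of leading coefficients is to be expected from his work. The individual Taylor coefficients of $\Phi_{g,0}(x)$ follow from known identities \cite{FKMO,GJ}, and theorem \ref{thm:closed} is a resummation of one of these. Eynard \cite{Eynard} gave an all orders expansion of Plancherel sums by topological recursion.

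For general $\alpha$, Moll \cite{Moll2} and Cuenca, Do\l\k ega and Moll \cite{CDM} wrote each Taylor coefficient in (\ref{expansion}) as a weighted count of ribbon paths. They used this to obtain limit shapes and Gaussian fluctuations, extending \cite{DF}. Xu \cite{Xu} has recently analyzed related path sums at the edge. Appendix B of \cite{Moll2} relates ribbon paths to the non-orientable maps of Chapuy and Do\l\k ega \cite{CD}. Proposition \ref{prop:words} below restates the ribbon path expansion in terms of permutations. That expansion has infinitely many terms at each order $(r,g,m)$. What is new here is its reduction to a finite positive sum, together with the exact range of that sum.

\section{The Nazarov--Sklyanin operator}\label{sec:NS}
Let $V_1,V_2,\dots$ be variables and put $V_{-k}=\frac kn\,\partial/\partial V_k$. Define a matrix with indices $i,j\ge0$ by
\[
L_{ij}=V_{j-i}\quad(i\ne j),\qquad L_{jj}=j\gamma .
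\]
Regard the Jack polynomials with parameter $\alpha$ as polynomials in the $V_k$, by setting the $k$th power sum equal to $\sqrt{\alpha n}\,V_k$. We use the following theorem of Nazarov and Sklyanin \cite{NS}, in the form given by Moll \cite{Moll1,Moll2}:
\begin{quote}
\emph{The Jack polynomial indexed by $\lambda$ is an eigenfunction of $(L^\ell)_{00}$ with eigenvalue $\int s^\ell\dd\mu_\lambda(s)$.}
\end{quote}
Expand $\Pi=e^{nV_1}$ as $\sum_\lambda Q_\lambda(V)$, with $Q_\lambda$ a multiple of the Jack polynomial indexed by $\lambda$. If $v$ is a real sequence with $Q_\lambda(v)\ge0$ for all $\lambda$, then $e^{-nv_1}Q_\lambda(v)$ is a probability measure, called a Jack--Thoma measure. By the Cauchy identity, $v=(1,0,0,\dots)$ gives (\ref{JP}); see \cite[\S1.2]{Moll2}. Applying the operators term by term gives Moll's formula
\begin{equation}\label{moll}
\E[M_{\ell_1}\cdots M_{\ell_r}]=\Pi^{-1}(L^{\ell_r})_{00}\cdots(L^{\ell_1})_{00}\,\Pi\,\Big|_{V=v}.
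\end{equation}
The expectation converges absolutely, since $|\lambda|$ is Poisson distributed and $M_\ell=O(|\lambda|^\ell)$.

In \cite{Waters} the entries $V_{\pm k}$ with $k\ge2$ are left out of $L$. Although $V_k$ is eventually set to zero, the commutator $[V_{-k},V_k]=k/n$ still contributes. The first term lost is $V_1V_1V_{-2}V_2V_{-1}V_{-1}$ in $(L^6)_{00}$, which contributes $2/n$.

The discrepancy can be checked without operators. Let $\alpha=1$. For $\lambda=(1)$ the variable $\sqrt n\,s$ equals $\pm1$. For $\lambda=(2)$ it equals $2$ or $-1$ with probabilities $\frac13$ and $\frac23$, and $\lambda=(1,1)$ is symmetric to this. Thus as $n\to0$
\[
n^2\,\E M_4=n+O(n^2),\qquad n^3\,\E M_6=e^{-n}\big(n+22\,\tfrac{n^2}2+O(n^3)\big)=n+10n^2+O(n^3).
\]
Hence $\Phi_{1,0}=x^4+10x^6+\cdots$, whereas (\ref{waters}) would make it a multiple of $c(c-1)^2/(2-c)^3=x^4+8x^6+\cdots$. The series computed in \cite{Waters} enumerate rook placements, and we return to them in section \ref{sec:closed}.

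\section{Words and branched coverings}\label{sec:words}
A \emph{word} $w=w_1|\cdots|w_r$ consists of $r$ finite sequences, called segments, of symbols $a$ or $\bar a$, where $a$ is a \emph{letter}. Words that differ by a renaming of letters are identified. We write $\ell_i$ for the length of $w_i$, $\ell=\sum\ell_i$, $d$ for the number of distinct letters, and $m$ for the number of barred symbols. The \emph{sheets} of $w$ are its $d$ letters together with $r$ \emph{special sheets} $o_1,\dots,o_r$. In the segment $w_i$, the symbol $a$ stands for the transposition $(o_i\ a)$, and $\bar a$ stands for the identity.

The segment $w_i$ has $\ell_i+1$ \emph{gaps}, including one at each end. For a gap $e$, let $\pi_e$ be the product of all symbols of $w$ before $e$, with earlier symbols acting first. Let $\pi$ be the product of all the symbols. We call $w$ \emph{admissible} if
\begin{enumerate}
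\item[(i)] $\pi$ fixes every $o_i$; equivalently, the product of each segment $w_i$ fixes $o_i$;
\item[(ii)] whenever $\bar a$ follows a gap $e$ of $w_i$, the sheets $a$ and $o_i$ lie in the same cycle of $\pi_e$.
\end{enumerate}
By (ii), the first occurrence of each letter is unbarred. An admissible word is \emph{closed} if $\pi$ is the identity, and \emph{connected} if its transpositions generate a transitive group on the sheets. Below, $C$ runs over the cycles of $\pi$ on the letters, and $f$ is the number of these cycles.

Choose $\ell$ points in order on a circle in the plane, and use the symbols of $w$ as monodromies around them, with $\pi^{-1}$ at infinity. This defines a branched covering of the sphere of degree $r+d$. An unbarred symbol is a simple branch point. A barred symbol is an unramified point with a chosen sheet, which we call a \emph{mark}. We identify words with these coverings, and refer to closed words as \emph{Jucys--Murphy coverings}. For $m=0$ they are the coverings of \cite{Ok}. If $w$ is connected, the Riemann--Hurwitz formula $2-2g=2(r+d)-(\ell-m)-(d-f)$ for its genus reads
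\begin{equation}\label{RH}
\ell=d+f+m+2(g+r-1),
\end{equation}
and we say that $w$ has \emph{type} $(r,g,m)$. For closed words $f=d$.

\begin{proposition}\label{prop:words}
For a Jack--Thoma measure, (\ref{expansion}) holds with
\[
\Phi_{g,m}(x_1,\dots,x_r)=\sum_wx_1^{\ell_1}\cdots x_r^{\ell_r}\prod_Cv_{|C|},
\]
summed over connected admissible words of type $(r,g,m)$. For the measure (\ref{JP}) this is the generating function of connected closed words of that type.
\end{proposition}

\begin{proof}
Apply the matrix entries in (\ref{moll}) to $\Pi$ one at a time. We claim that the resulting terms are indexed by initial pieces of words that obey (i) and (ii) so far. For a piece ending at a gap $e$ of $w_i$, the current matrix index $j$ is the number of letters in the cycle of $o_i$ under $\pi_e$, and the term is $n^{-J}\gamma^m\,\Pi\prod V_{|C|}$. The product is over the other cycles of $\pi_e$ on the letters used so far, and $J$ counts the symbols that have joined such a cycle to that of a special sheet. To verify the claim, consider the next entry $L_{j'j}$.
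\begin{itemize}
\item If $j'<j$, it multiplies by $V_{j-j'}$. Exactly one transposition $(o_i\ a)$ cuts a cycle of length $j-j'$ from the cycle of $o_i$.
\item If $j'=j$, it multiplies by $j\gamma$. Condition (ii) allows exactly $j$ barred symbols.
\item If $j'=j+k$ with $k\geq1$, it applies $\frac kn\partial/\partial V_k$. Differentiating a factor $V_{|C|}$ with $|C|=k$ gives $k/n$, and there are $k$ transpositions $(o_i\ a)$ joining $C$ to the cycle of $o_i$. For $k=1$ we may also differentiate $\Pi$. This gives the factor $1$ and corresponds to a new letter.
\end{itemize}
The return of the index to $0$ at the end of each segment is condition (i). This proves the claim.

Therefore $\E\prod M(x_i)$ is the sum over all admissible words of $n^{-J}\gamma^m\prod x_i^{\ell_i}\prod v_{|C|}$. An admissible word amounts to a set partition of the segments together with a connected admissible word on each block, and the weight is multiplicative. So the cumulant is the sum over connected words. Finally, a word has $d+J$ joins and $f+J$ cuts, whence $\ell=d+f+m+2J$. Comparison with (\ref{RH}) gives $J=g+r-1$.
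\end{proof}

\section{Generating functions for chords}\label{sec:chords}
Place on each sheet $b$ a token named $b$, and let the symbols move the tokens, so that at the gap $e$ the token $b$ is on the sheet $\pi_e(b)$. The \emph{color} of a gap $e$ of $w_i$ is the token $\pi_e^{-1}(o_i)$ on the special sheet. Let $p(a)$ be the number of occurrences of the letter $a$, barred or not, and let $q(b)$ be the number of gaps of color $b$.

In an admissible word every sheet is a color: the first and last gaps of $w_i$ have color $o_i$, and the gap after the first occurrence of $a$ has color $a$. A \emph{link} is a pair of gaps of the same color with no gap of that color between them. For $i\le j$ let $\nu_{ij}$ be the number of links from $w_i$ to $w_j$. There are $\ell+r$ gaps and $d+r$ colors, so
\begin{equation}\label{links}
\sum_{i\le j}\nu_{ij}=\ell-d.
\end{equation}

A letter with exactly one unbarred occurrence is not fixed by $\pi$. Call a letter $a$ of an admissible word a \emph{chord} if $p(a)=2$ and $\pi(a)=a$; both of its occurrences are then unbarred. An admissible word is \emph{reduced} if every letter has $p(a)\ge2$ and every chord has $q(a)\ge3$. For a closed word the first condition is automatic, and the chords are the letters that occur twice.

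\begin{lemma}\label{lem:insert}
Let $e\le e'$ be gaps of a word $w$, and let $b$ be the color of $e$. Form $w'$ by inserting a new letter $a$ at $e$ and at $e'$. Then $w'$ is admissible with $a$ as a chord if and only if $w$ is admissible and $e'$ has color $b$. In that case the gaps of color $b$ between the two new symbols take the color $a$, and no other color changes. The two words have the same product $\pi$, and if either is connected then both are, with the same type.
\end{lemma}

\begin{proof}
The first $a$ leaves the token $b$ on the sheet $a$, and the token $a$ then makes the moves that $b$ makes in $w$. So between the two new symbols each partial product is multiplied on the right by $(a\ b)$. This inserts $a$ into the cycle of $b$, which does not affect (ii).

The second $a$ puts the token on the current special sheet permanently on the sheet $a$. This is the token $a$ exactly when $e'$ has color $b$ in $w$. In that case the token $b$ resumes its place, and all later partial products agree with those of $w$. This gives the assertions about admissibility, colors and $\pi$.

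In $w$ the token $b$ travels from the special sheet of $e$ to that of $e'$. These sheets are thus already in one orbit, so $a$ has no effect on connectedness. The genus is unchanged by (\ref{RH}).
\end{proof}

Deleting a chord neither creates nor destroys other chords. Deleting all of them from an admissible word leaves an admissible word with no chords, which we call its \emph{core}.

\begin{lemma}\label{lem:trees}
The admissible words with a given core $w^\circ$ are in bijection with families of rooted plane trees $T_b$, one for each sheet $b$ of $w^\circ$, in which $T_b$ has $q^\circ(b)-1$ distinguished non-root leaves. Here $q^\circ(b)$ is computed in $w^\circ$. The root of $T_b$ represents $b$, and the other undistinguished vertices are the chords. An undistinguished vertex with $j$ children is the color of $j+1$ gaps, which lie before, between and after its children. In particular links correspond to edges.
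\end{lemma}

\begin{proof}
Insert the chords one at a time. Each gap of the current word lies in a gap of $w^\circ$, whose color we call its base color. We claim that:
\begin{enumerate}
\item[(a)] the two ends of a chord have the same base color;
\item[(b)] chords of the same base color do not cross;
\item[(c)] a gap of base color $b$ is colored by the innermost chord of base color $b$ enclosing it, or by $b$ if there is none.
\end{enumerate}
Suppose this holds at some stage. Then two gaps have the same color exactly when they have the same base color and are enclosed by the same chords of that base color. This says that a chord joining them preserves (a) and (b). By lemma \ref{lem:insert} these are precisely the permitted insertions, and the recoloring rule preserves (c).

Thus a word with core $w^\circ$ is an independent choice, for each $b$, of a balanced string of parentheses cut into $q^\circ(b)$ consecutive pieces, possibly empty. The pieces fill the gaps of color $b$ in order. Encode the string as a plane tree in the usual way, with a distinguished leaf at each cut. The remaining statements follow from (c).
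\end{proof}

We can now derive (\ref{cumformula}). A closed word is reduced exactly when each chord has at least two children. Starting from any closed word, perform two operations on its trees. First delete every non-root vertex whose subtree contains no distinguished leaf. Then erase every chord with one child, merging its two edges. The result is a reduced closed word. By lemma \ref{lem:insert}, connectedness and type are preserved.

Conversely, each word that reduces to a given $w$ arises exactly once from the following two steps.
\begin{enumerate}
\item Subdivide each edge by a chain of $k\ge0$ chords. If the edge is a link from $w_i$ to $w_j$, each of these chords adds one symbol to $w_i$ and one to $w_j$.
\item Into each gap of the resulting word, insert a sequence of plane trees of chords, that is, a balanced string of parentheses.
\end{enumerate}
Step 2 contributes a factor $c_i$ for each gap of the $i$th segment. It therefore replaces $\prod x_i^{\ell_i}$ by $\prod x_i^{\ell_i}c_i^{\ell_i+1}=\prod c_iu_i^{\ell_i}$. Step 1 then contributes $\sum_k(u_iu_j)^k$ for each link from $w_i$ to $w_j$. With proposition \ref{prop:words} this proves the identity (\ref{cumformula}).

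\section{Calculation of the first correction terms}\label{sec:first}
Every letter of a closed core occurs at least three times, so (\ref{RH}) gives $d\le m+2(g+r-1)$ for such a core. This makes the first cases easy to list.

For type $(1,1,0)$ the cores are $aaaa$ and $ababab$. Their gaps have colors $o,a,o,a,o$ and $o,a,b,o,a,b,o$. A chord of a reduced word lies above at least two distinguished leaves, and only $T_o$ has that many. The reduced words are therefore
\[
aaaa,\qquad zaaaaz,\qquad ababab,\qquad zabababz,
\]
and we obtain
\[
\Phi_{1,0}(x)=\frac{c}{2-c}\,(t^2+2t^3+t^4)=\frac{x^4}{(1-4x^2)^{5/2}}=x^4+10x^6+70x^8+\cdots,
\]
in agreement with the direct calculation in section \ref{sec:NS}.

For type $(1,0,1)$ the only reduced word is $a\bar aa$. For type $(1,0,2)$ the cores are $a\bar a\bar aa$, $a\bar aab\bar bb$, and the four words obtained by putting $\bar a$ in an inner gap of $ab\bar bba$. In each core one color has three gaps and the others have two, so there is one optional chord. This gives the row $1,6,5$ of the table.

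For type $(2,0,0)$ the reduced words are $aa|aa$ and $aba|bab$. They give the limiting covariance
\[
\Phi_{0,0}(x_1,x_2)=\frac{c_1c_2\,u_1^2u_2^2}{(1-u_1^2)(1-u_2^2)(1-u_1u_2)^2}.
\]

\section{Rational expressions for $\Phi_{g,m}$}
In this section we finish the proofs of theorems \ref{thm:cum} and \ref{thm:main}. Let $(r,g,m)\ne(1,0,0)$ and put $D=4g+2m+3r-4$. The relations between the exponents in theorem \ref{thm:cum} are (\ref{RH}) and (\ref{links}), so it remains to find the possible values of $d$.

\medskip\noindent\emph{The upper bound.}
Let $w\in\mathcal R_{r,g,m}$. By (\ref{RH}) the word is nonempty, so $d\ge1$, and by connectedness every segment is nonempty. We claim that every letter satisfies
\begin{equation}\label{five}
p(a)+q(a)\ge5 .
\end{equation}
If $p(a)=2$ this holds because $w$ is reduced. It thus suffices to show that $q(a)=1$ forces $p(a)=2$.

Suppose the gap after the first $a$ is the only gap of color $a$. It is not the last gap of its segment, which has a special color. The next symbol is unbarred, since a barred symbol preserves the color. That symbol moves the token $a$ to a non-special sheet, which the token never leaves. As $w$ is closed, this sheet is $a$, so the symbol is $a$. A later unbarred $a$ would produce another gap of color $a$. A later $\bar a$ would violate (ii), because $a$ is now a fixed point. Hence $p(a)=2$, and (\ref{five}) follows.

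We have $\sum_ap(a)=\ell$. At least $2r$ of the $\ell+r$ gaps have special colors, so $\sum_aq(a)\le\ell-r$. Summing (\ref{five}) over the letters and using (\ref{RH}),
\[
5d\le2\ell-r=4d+D.
\]
Thus $d\le D$. This bounds $\ell$ as well, so $\mathcal R_{r,g,m}$ is finite.

\medskip\noindent\emph{All values occur.}
The word $a\,\bar a^{\,m}a^{2g+1}|aa|\cdots|aa$ is in $\mathcal R_{r,g,m}$ and has $d=1$. For the other values we use induction on $g+m+r-1$. When this number is $1$, the type is $(1,0,1)$, $(2,0,0)$ or $(1,1,0)$, with $D=1,2,3$ respectively. The required words were listed in section \ref{sec:first}.

Otherwise write $(r,g,m)=(r'+r''-1,\,g'+g'',\,m'+m'')$, where neither of the two new types is $(1,0,0)$. Their bounds satisfy $D=D'+D''+1$. Take $w'\in\mathcal R_{r',g',m'}$ and $w''\in\mathcal R_{r'',g'',m''}$ with disjoint sets of $d'$ and $d''$ letters, and form
\[
w'_1|\cdots|w'_{r'-1}|\,w'_{r'}w''_1\,|w''_2|\cdots|w''_{r''}.
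\]
The partial product at the junction is the identity. So this word is admissible, closed and connected, and each letter keeps its values of $p$ and $q$. By (\ref{RH}) it belongs to $\mathcal R_{r,g,m}$, and it has $d'+d''$ letters.

The merged segment has at least three gaps of its special color: the first, the junction and the last. By lemma \ref{lem:insert}, enclosing this segment in a new chord gives another element of $\mathcal R_{r,g,m}$, with $d'+d''+1$ letters. By induction $d'$ and $d''$ take all values in $[1,D']$ and $[1,D'']$, so we obtain every $d$ in $[2,D]$. This proves theorem \ref{thm:cum}. \qed

\medskip
For theorem \ref{thm:main}, take $r=1$ and put $k=d+g+m$. Then $\ell=2k-m$ and $\nu_{11}=k+g$, and the covering has $\ell-m=2(k-m)$ branch points. Its contribution to (\ref{cumformula}) is
\[
\frac{c\,u^{2k-m}}{(1-u^2)^{k+g}}=\frac{c}{u^m(2-c)^g}\,t^k .
\]
The range $1\le d\le4g+2m-1$ becomes $g+m+1\le k\le5g+3m-1$. Together with proposition \ref{prop:words}, this proves theorem \ref{thm:main}. \qed

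\section{Explicit formulas for $\alpha=1$}\label{sec:closed}
\begin{proof}[Proof of theorem \ref{thm:closed}]
Write $N^{\underline j}=N(N-1)\cdots(N-j+1)$, and let $\mathrm{ct}(\square)$ be the column index of a box minus its row index. Fujii, Kanno, Moriyama and Okada \cite{FKMO} proved that, under the Plancherel measure on partitions of $N$,
\[
\E\sum_{\square\in\lambda}\prod_{i=0}^{d-1}\big(\mathrm{ct}(\square)^2-i^2\big)=\frac{(2d)!}{(d+1)!^2}\,N^{\underline{d+1}}.
\]
Adding a box according to $\mu_\lambda$ carries the Plancherel measure of size $N$ to that of size $N+1$ \cite{Kerov}. Taking the difference in $N$ and then Poissonizing gives
\[
\E\int\prod_{i=0}^{d-1}(ns^2-i^2)\dd\mu_\lambda(s)=\frac{(2d)!}{d!\,(d+1)!}\,n^d .
\]
The classical expansion of a power in central factorials is
\[
y^{2k}=\sum_{d=0}^k\frac{(2k)!}{(2d)!}\Big([z^{2k}](2\cosh z-2)^d\Big)\prod_{i=0}^{d-1}(y^2-i^2).
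\]
Use it with $y=\sqrt n\,s$. The coefficient of $n^{-g}$ in $\E M_{2k}$ comes from $d=k-g$, and so
\[
[x^{2k}]\Phi_{g,0}=\frac{(2k)!}{d!\,(d+1)!}\sum_{i=1}^g\binom di A_{g,i}=\binom{2k}k\sum_{i=1}^g\frac{A_{g,i}}{i!}\,k^{\underline{g-1}}\,k^{\underline{g+i}} .
\]
The two outer expressions also agree for $k<g$, where both vanish. Now apply the identities
\[
k^{\underline a}\,k^{\underline b}=\sum_l\binom al\binom bl\,l!\;k^{\underline{a+b-l}},\qquad
\sum_k\binom{2k}kk^{\underline j}\,x^{2k}=\frac{(2j)!}{j!}\,\frac{x^{2j}}{(1-4x^2)^{j+1/2}} .
\]
Since $(1-4x^2)^{-1/2}=c(1+t)$ and $x^2/(1-4x^2)=t(1+t)$, we get
\[
\Phi_{g,0}=c\sum_{j=g+1}^{3g-1}\rho_g(j)\,t^j(1+t)^{j+1}.
\]
Dividing by $c(1+t)^g$ gives the formula for $\theta_{g,0}(k)$. For $k=5g-1$ only $j=3g-1$, $i=g$, $l=0$ contributes, and $A_{g,g}=12^{-g}$.
\end{proof}

For example $\rho_2(3),\rho_2(4),\rho_2(5)$ are $1,28,105$, which gives the last row of the table.

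The coefficients tabulated in \cite{Waters} are those for which (\ref{waters}) holds with $\Phi_{g,0}$ replaced by the series $\widetilde\Phi_g$ of the truncated matrix. For completeness we show that these too are nonnegative integers for every $g\geq1$. Put $Y=uy$ and $E=\frac12(x\partial_x-y\partial_y)$. After a geometric sum, equations (20) and (22) of \cite{Waters} say that $\widetilde\Phi_g=H_g|_{y=0}$, where
\[
H_0=\frac c{1-Y},\qquad H_{k+1}=\frac{Y^2K_k(Y)-u^4K_k(u^2)}{(1-Y)(Y-u^2)},\qquad K_k(Y)=(E-k)H_k .
\]
With $\xi=Y/(1-Y)$ we have $Ec=ct$, $Et=t(1+t)(1+2t)$ and $E\xi=t\xi(1+\xi)$. Write $H_k=c(1+t)^k(1+\xi)^2P_k(\xi,t)$. Then $P_1=t(\xi+t)$, and the recursion becomes
\[
P_{k+1}=\frac{\xi^2S_k(\xi,t)-t^2S_k(t,t)}{\xi-t},\qquad S_k=\big(E-k+t+2t\xi+kt(1+2t)\big)P_k .
\]
The last operator is the sum of $t\partial_t-k$ and terms with nonnegative integer coefficients that raise the degree in $t$. It therefore maps $t^k\,\mathbb Z_{\ge0}[\xi,t]$ into $t^{k+1}\,\mathbb Z_{\ge0}[\xi,t]$. By induction $P_k\in t^k\,\mathbb Z_{\ge0}[\xi,t]$, and the coefficients in question are those of $P_g(0,t)$.

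\section{Extension to Jack--Thoma measures}
We now prove theorem \ref{thm:thoma}, with $c_i$ and $u_i$ as defined there. For a cycle $C$, let $x_C$ be the list containing one copy of $x_i$ for each gap of $w_i$ whose color lies in $C$, for $i=1,\dots,r$. Define $u_C$ likewise. We will show that
\begin{equation}\label{thomaformula}
\Phi_{g,m}=c_1\cdots c_r\sum_w\ \prod_iu_i^{\ell_i}\prod_CR_{|C|}(u_C)\prod_{i\le j}\frac1{\big(1-u_iu_jR_1(u_i,u_j)\big)^{\nu_{ij}}},
\end{equation}
where $w$ runs over all connected reduced words of type $(r,g,m)$, closed or not, and that this sum is finite.

First we remove the letters that occur once. Insert a new letter $a$ once, in a gap of color $b$. As in lemma \ref{lem:insert}, all later partial products are multiplied on the right by $(a\ b)$, which inserts $a$ into the cycle of $b$. So the new word is admissible exactly when the old one is admissible and $b$ is a letter. Connectedness and type do not change. The later gaps of color $b$ take the color $a$, so the color of each gap stays in the same cycle of $\pi$. We may therefore insert any number of such letters, independently, in each gap whose color is a letter. Summing over these insertions in proposition \ref{prop:words} leaves a sum over words with all $p(a)\ge2$, with weight $\prod_ix_i^{\ell_i}\prod_CR_{|C|}(x_C)$.

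These words arise from reduced words by the two steps in section \ref{sec:chords}. To follow the weights, let $\Lambda_p$ be the linear map $y^j\mapsto v_{p+j}$, so that
\[
R_p(y_1,\dots,y_N)=\Lambda_p\prod_{l=1}^N(1-y_ly)^{-1}.
\]
Let $B_i$ be the total weight of a single tree of chords in the $i$th segment. In step 2, inserting $k$ trees into a gap divides it into $k+1$ gaps of the same color. If that color is a letter, the factor $(1-x_iy)^{-1}$ of the gap becomes
\[
\sum_{k\ge0}\frac{B_i^k}{(1-x_iy)^{k+1}}=\frac{\hat c_i}{1-x_i\hat c_iy},\qquad \hat c_i=\frac1{1-B_i}.
\]
A gap of special color just acquires the factor $\hat c_i$. A single tree is a chord with a sequence of trees inside it, so
\[
B_i=x_i^2\,\Lambda_1\frac{\hat c_i}{1-x_i\hat c_iy}=x_i\sum_{k\ge1}v_k(x_i\hat c_i)^k .
\]
Thus $\hat c_i=1+\hat c_iB_i$ satisfies the equation that defines $c_i$, and $\hat c_i=c_i$. Step 2 therefore replaces each $x_i$ by $u_i$ and multiplies by $c_1\cdots c_r$.

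In step 1, a chord placed on a link from $w_i$ to $w_j$ adds a symbol and a gap of its own color in each of $w_i$ and $w_j$. It leaves the lists $u_C$ of the other cycles unchanged. Its weight is $u_iu_jR_1(u_i,u_j)$, and summing over chains gives (\ref{thomaformula}).

It remains to prove finiteness. Put $N=m+2(g+r-1)$. For the core of a reduced word, (\ref{RH}) says that
\[
\sum_C\Big(\sum_{a\in C}p(a)-|C|-1\Big)=N.
\]
Every letter of this core has $p(a)\ge2$, and every fixed letter has $p(a)\ge3$. Each summand is thus at least $\max(1,|C|-1)\ge|C|/2$. So the core has at most $2N$ letters and length at most $5N$, and there are finitely many cores. For each core there are finitely many families of trees in lemma \ref{lem:trees} in which every chord has at least two children. This proves theorem \ref{thm:thoma}. \qed

\end{document}
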